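\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage[page]{appendix}
\usepackage[hmargin=3cm,vmargin={3cm,3.5cm}]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\bar F}

\title{A short proof of input-output consistency\\ for perfect integrate and fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Lansky, Polito and Sacerdote proposed a model of perfect integrate and fire neurons in which three features of the input interspike intervals reappear in the output: regular variation of order $\alpha\in(0,1)$, asymptotic independence within a spike train, and full dependence across trains. We derive all three from one limit formula, which rests on an elementary pathwise inequality and holds for any number of receiving neurons. As in their work, excitation and inhibition are unbalanced, and the numbers of input spikes needed for firing are independent of the pooled waiting times. We make explicit two requirements that their argument uses tacitly. The tail constants of the pooled waiting times must satisfy a summability condition, and the hypotheses must apply to the input vectors indexed by the spike counts of the receiving neurons. Counterexamples show that the result is false if either requirement is omitted.
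\end{abstract}

\section{Introduction}

In a network, the spikes that one neuron emits are the spikes that another receives. A stochastic description of the input can therefore be used throughout the network only if it also describes the output. This is a real restriction: even pooling independent spike trains does not in general produce the Poisson input that many models assume \cite{Lindner}.

Heavy-tailed interspike intervals (ISIs) have been studied with Integrate and Fire (IF) models since the work of Gerstein and Mandelbrot \cite{GM}. Lansky, Polito and Sacerdote \cite{LPS} formulated four hypotheses on the tails of the input ISIs and argued that a perfect integrator returns ISIs with the same four properties. They called this \emph{input-output consistency}. Their argument, the only one we know of, passes through forward recurrence times and a theorem on infinite randomly weighted sums (see \cite{YCS} for results of that type). It then treats the four properties separately, in Theorems 3.3--3.6 of \cite{LPS}.

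Here we obtain the four properties together. Outside a negligible event, each input neuron has at most one long ISI among its first $N$. Up to a small error, an output ISI is then a maximum of minima of input ISIs, and at most one of those minima is large. This gives the joint tail of any finite family of output ISIs, from which each property can be read off. Apart from the definition of regular variation, the only external tool is Karamata's theorem.

The statements of \cite{LPS} are false in their most literal reading (Proposition \ref{counter}), so we prove them with two points made precise. First, the tail constants of the pooled waiting times must not grow too fast. Polynomial growth is allowed, which covers identically distributed input ISIs. Second, when the receiving neurons have different pools, the hypotheses must hold for the input vectors indexed by the numbers of spikes that those neurons have received. Both points correspond to steps taken without comment in \cite{LPS} (Remark \ref{tacit}).

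Several of our ingredients are known. Part (a) of Lemma \ref{path} is a pathwise form of an observation in the proof of \cite[Theorem 3.2]{LPS}. Replacing a sum by its largest term is the single big jump principle; see \cite{DR} and \cite[Lemma 3.1]{JM} for asymptotically independent terms, and \cite{KP} for joint tails of weighted sums. The passage to a random number of terms by dominated convergence is classical (see \cite{Stam,JM} for random sums), and uniform bounds on tail ratios are customary when the terms are not identically distributed \cite{KSS}. Our contribution is a single inequality that handles pooling and integration for all receiving neurons at once.

Section \ref{model} describes the model, Section \ref{ioc} contains the results and the pathwise inequality, and Section \ref{concl} concludes. Definitions and the remaining proofs are in the appendices.

\section{Model description}\label{model}

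We use the model of \cite{LPS}. There are $n$ input neurons, each excitatory or inhibitory, and no two of them fire simultaneously after time zero. Neuron $i$ has ISIs $S^i_1,S^i_2,\dots$, the first of which starts at a fixed time $-t_i\le0$ and ends after time zero. Time intervals are closed on the left and open on the right. A family of intervals is \emph{superimposed} if its members have a common point. Inequalities between vectors are componentwise.

A receiving neuron $v_A$ is fed by a nonempty set $A$ of input neurons, its \emph{pool}. Different pools may overlap or coincide. Put $\sigma^A_0=0$ and let $\sigma^A_1<\sigma^A_2<\cdots$ be the positive spike times of the pool. We call $G^A_h=[\sigma^A_{h-1},\sigma^A_h)$ the $h$-th \emph{gap} and write $\tau^A_h$ for its length. The vector $\bm T^A_h$ lists, for each neuron of $A$, the full length of its ISI in progress during $G^A_h$.

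Given pools $A_1,\dots,A_d$, with repetitions allowed, and $\bm h=(h_1,\dots,h_d)$, let
\begin{align}
O_{\bm h}=\{G^{A_1}_{h_1},\dots,G^{A_d}_{h_d}\text{ are superimposed}\}.
\end{align}
On $O_{\bm h}$, the vectors $\bm T^{A_s}_{h_s}$ are parts of one vector $\bm T_{\bm h}$, which lists the ISIs in progress of the neurons in $A_1\cup\dots\cup A_d$. If $\PP(O_{\bm h})>0$, we call $\bm T_{\bm h}$, with its law given $O_{\bm h}$, an \emph{input vector}. When there is one pool, or all pools coincide, the input vectors are exactly the vectors $\bm T_1,\bm T_2,\dots$ of \cite{LPS}.

The potential of $v_A$ starts at zero and moves by $+1$ or $-1$ at each excitatory or inhibitory spike of its pool. On reaching the threshold $b_A\in\mathbb N^*=\{1,2,\dots\}$, the neuron fires and is reset to zero. Let $M^A_0=0$, and let $M^A_j$ be the number of spikes received up to the $j$-th firing. The $j$-th output ISI is
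\begin{align}\label{output}
Z_{A,j}=\sum_{h\in I_{A,j}}\tau^A_h,\qquad I_{A,j}=\{M^A_{j-1}+1,\dots,M^A_j\}.
\end{align}
As in \cite{LPS}, $M^A_j$ is the passage time to $jb_A$ of a simple random walk whose upward steps have probability $p_A\in(0,1]$, $p_A\ne1/2$, and \emph{the family $(M^A_j)_{A,j}$ is independent of the family $(\tau^A_h)_{A,h}$}. If $p_A<1/2$, a neuron may remain silent. A statement about finitely many output ISIs is then conditional on their being finite, an event assumed to have positive probability.

Fix a positive random variable $W$ that is regularly-varying of order $\alpha\in(0,1)$, and put $\Fb(x)=\PP(W>x)$. All limits in $x$ are taken as $x\to\infty$. The hypotheses of \cite{LPS} are the following (see Appendix \ref{back} for the terminology).
\begin{itemize}
\item[\textbf{H1}:] every input vector is regularly-varying of order $\alpha$;
\item[\textbf{H2}:] its marginals are asymptotically equivalent to $W$;
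\item[\textbf{H3}:] any two ISIs $S^i_q,S^i_r$, $q\ne r$, of one neuron are asymptotically independent;
\item[\textbf{H4}:] every input vector is fully dependent.
\end{itemize}
By \textbf{H2}, each constant $C^A_h=\sup_{x>0}\PP(\tau^A_h>x)/\Fb(x)$ is finite. We add a condition on their growth.
\begin{itemize}
\item[\textbf{U}:] $\sum_{h\ge1}C^A_h\,\PP(h\le M^A_j<\infty)<\infty$ for every receiving neuron $v_A$ and every $j$.
\end{itemize}

\begin{Remark}
For bounded $C^A_h$, condition \textbf{U} is the finiteness of the (conditional) mean of $M^A_j$, which is the condition checked in \cite{LPS}. It also holds when $C^A_h$ grows polynomially in $h$. Indeed, $M^A_j$ is constant if $p_A=1$. Otherwise the binomial law of the walk gives $\PP(M^A_j=h)=O\bigl((4p_A(1-p_A))^{h/2}\bigr)$. Since $\tau^A_h\le\max_{r\le h}S^i_r$ for every $i\in A$, it is enough that one neuron in each pool has identically distributed ISIs.
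\end{Remark}

\begin{Remark}\label{tacit}
Some uniformity in $h$ is needed in the proofs of Theorems 3.3 and 3.4 of \cite{LPS}, where limits pass through infinite series of tail ratios of the $\tau_h$. Our input vectors are those to which \cite{LPS} applies its hypotheses: the vectors $\bm T^A_h$ in its Section 3, and the vector associated with two superimposed gaps in the proof of its Theorem 3.6.
\end{Remark}

\section{Input-output consistency}\label{ioc}

We begin with the pooled input. Write $m^A_h$ for the smallest component of $\bm T^A_h$, so that $\tau^A_h\le m^A_h$. For a fixed integer $N\ge2$, let
\begin{align}
D=\max_i t_i+\max_i\,\max_{q<r\le N}\min(S^i_q,S^i_r).
\end{align}
By \textbf{H3}, a union bound and the regular variation of $\Fb$,
\begin{align}\label{negl}
\PP(D\ge\delta x)=o(\Fb(x))\qquad\text{for every }\delta>0.
\end{align}
The following lemma is deterministic, and the same $D$ serves for every pool.

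\begin{Lemma}\label{path}
For any nonempty set $A$ of input neurons, which we omit from the notation:
\begin{itemize}
\item[(a)] $\min(m_h,m_l)\le D$ whenever $h<l\le N$;
\item[(b)] $\bigl|\sum_{h\in I}\tau_h-\max_{h\in I}m_h\bigr|\le ND$ for every nonempty $I\subseteq\{1,\dots,N\}$;
\item[(c)] if $h\le N$ and $m_h>(N+1)D$, then $G_h$ contains the time $ND$.
\end{itemize}
\end{Lemma}

\begin{proof}
The neuron that fires at time $\sigma_h$ contributes two different ISIs to $\bm T_h$ and $\bm T_l$, both among its first $N$. This proves (a).

Suppose that $h\le N$ and $m_h>D$. By (a), each of the other gaps among the first $N$ has length at most $D$. The ISI ending at $\sigma_h$ has length at least $m_h$ and starts no earlier than $-D$. Hence
\begin{align}
\sigma_{h-1}\le(N-1)D,\qquad \sigma_h\ge m_h-D.
\end{align}
This gives (c), and also $\tau_h\ge m_h-ND$. The last inequality is trivial when $m_h\le D$, so $\sum_{I}\tau_h\ge\max_Im_h-ND$. Finally, (a) gives $\sum_I\tau_h\le\sum_Im_h\le\max_Im_h+ND$.
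\end{proof}

We next sum the gaps over random blocks of indices. Given pools $A_1,\dots,A_d$, put $\bm m_{\bm h}=(m^{A_1}_{h_1},\dots,m^{A_d}_{h_d})$.

\begin{Proposition}\label{master}
Assume \textbf{H1}--\textbf{H4}. Let $I_1,\dots,I_d$ be random nonempty finite subsets of $\mathbb N^*$, jointly independent of the gaps, with $\EE\sum_{h\in I_s}C^{A_s}_h<\infty$ for each $s$. Let $\bm Z$ have components $Z_s=\sum_{h\in I_s}\tau^{A_s}_h$. Then, for every $\bm u\in(0,\infty)^d$, the limits $\lambda_{\bm h}(\bm u)=\lim\PP(\bm m_{\bm h}>x\bm u)/\Fb(x)$ exist and
\begin{align}\label{formula}
\lim_{x\to\infty}\frac{\PP(\bm Z>x\bm u)}{\Fb(x)}=\EE\sum_{\bm h\in I_1\times\dots\times I_d}\lambda_{\bm h}(\bm u)<\infty.
\end{align}
This limit is positive if and only if, with positive probability, the $d$ sets $\bigcup_{h\in I_s}G^{A_s}_h$ have a common point.
\end{Proposition}

Taking the blocks in \eqref{output} gives the consistency theorem.

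\begin{Theorem}\label{main}
In the model of Section \ref{model}, assume \textbf{H1}--\textbf{H4} and \textbf{U}. Then:
\begin{itemize}
\item[(i)] every output ISI is asymptotically equivalent to $W$, and so is regularly-varying of order $\alpha$;
\item[(ii)] the ISIs of each receiving neuron are pairwise asymptotically independent;
\item[(iii)] every vector $(Z_{A_1,j_1},\dots,Z_{A_d,j_d})$ of output ISIs is regularly-varying of order $\alpha$;
\item[(iv)] such a vector is fully dependent if and only if its ISIs are superimposed with positive probability.
\end{itemize}
\end{Theorem}

These are \textbf{H2}, \textbf{H3}, \textbf{H1} and \textbf{H4} for the output. They contain the conclusions of Theorems 3.3, 3.4, 3.5 and 3.6 of \cite{LPS}, in that order. The last two of those theorems concern $d=2$ and superimposed ISIs.

Neither of the two points raised in the Introduction can be omitted.

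\begin{Proposition}\label{counter}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] There is a model with one receiving neuron and $p_A=2/3$ that satisfies \textbf{H1}--\textbf{H4}, but in which $Z_{A,1}$ is not regularly-varying of order $\alpha$.
\item[(ii)] There is a model with two receiving neurons that satisfies \textbf{H3} and \textbf{U}, and satisfies \textbf{H1}, \textbf{H2} and \textbf{H4} for all the vectors $\bm T^A_h$, $\bm T^B_h$ and $\bm T^{A\cup B}_h$, but in which $(Z_{A,1},Z_{B,1})$ is not regularly-varying.
\end{itemize}
\end{Proposition}

\section{Conclusions}\label{concl}

Under the assumptions of Theorem \ref{main}, consistency has a simple cause. To leading order, a long output ISI contains one long silence of the whole pool, and all long ISIs with fixed indices cover a common instant. Long ISIs of one neuron therefore exclude each other, while superimposed ISIs of different neurons can be long together. Formula \eqref{formula} also identifies the tail constants.

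The firing mechanism enters only through the blocks \eqref{output}, so Proposition \ref{master} applies to any other firing rule whose blocks satisfy its assumptions. The independence of blocks and gaps is the main restriction inherited from \cite{LPS}. In general it fails for leaky integrators, which we have not treated.

\begin{appendices}

\section{Mathematical background}\label{back}

\begin{Definition}
A random vector $\bm X\in[0,\infty)^d$ is \emph{regularly-varying of order $\alpha$} if the measures $\PP(\bm X/x\in\cdot)/\PP(\max_iX_i>x)$ converge vaguely on $[0,\infty]^d\setminus\{\bm0\}$ to a nonzero Radon measure $\mu$ with $\mu(a\,\cdot)=a^{-\alpha}\mu(\cdot)$ for all $a>0$.
\end{Definition}

This is equivalent to the definition by distribution functions used in \cite{LPS}; see \cite[Theorem 6.1]{Resnick}. For $W$ it says that $\Fb(ax)/\Fb(x)\to a^{-\alpha}$. As $\alpha<1$, Karamata's theorem \cite[Proposition 1.5.8]{BGT} gives
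\begin{align}\label{karamata}
\frac1x\int_0^x\Fb(z)\,dz\sim\frac{\Fb(x)}{1-\alpha}.
\end{align}

\begin{Definition}
A positive random variable $X$ is \emph{asymptotically equivalent} to $W$ if $\PP(X>x)/\Fb(x)$ has a limit in $(0,\infty)$. Two such variables $X,Y$ are \emph{asymptotically independent} if $\PP(X>x,Y>x)=o(\Fb(x))$. A vector of such variables is \emph{fully dependent} if its smallest component is also asymptotically equivalent to $W$.
\end{Definition}

We use the following standard reformulation.

\begin{Lemma}\label{orthant}
Let the marginals of $\bm X$ be asymptotically equivalent to $W$. Then $\bm X$ is regularly-varying of order $\alpha$ if and only if $\PP(X_i>u_ix,\ i\in K)/\Fb(x)$ converges for every nonempty $K\subseteq\{1,\dots,d\}$ and all $u_i>0$.
\end{Lemma}

\begin{proof}
Let $\bm X$ be regularly-varying. By homogeneity, the hyperplanes $\{y_i=u\}$, $u>0$, are $\mu$-null. So the ratios converge with $\PP(\max_iX_i>x)$ in place of $\Fb(x)$. The limit is positive for some singleton $K$, whence $\PP(\max_iX_i>x)\sim c\Fb(x)$ with $c\in(0,\infty)$.

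Conversely, by inclusion-exclusion, $\PP(\bm X/x\notin[\bm0,\bm u])/\Fb(x)$ converges for every $\bm u>\bm0$ to a positive limit, homogeneous of degree $-\alpha$. These limits bound the measures $\PP(\bm X/x\in\cdot)/\Fb(x)$ on compact sets and determine every vague limit point. The measures therefore converge, and $\bm u=\bm1$ gives the required normalization.
\end{proof}

\section{Proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{master}}]
Write $u_*=\min_su_s$.

\emph{Step 1: the minima.} Fix $\bm h$ and take $N\ge\max(2,h_1,\dots,h_d)$. If $\bm m_{\bm h}>x\bm u$ and $(N+1)D<u_*x$, then all the gaps $G^{A_s}_{h_s}$ contain the time $ND$, by Lemma \ref{path}(c). So $O_{\bm h}$ occurs, and \eqref{negl} gives
\begin{align}
\PP(\bm m_{\bm h}>x\bm u)=\PP(O_{\bm h},\ \bm T_{\bm h}>x\bm w)+o(\Fb(x)),\qquad w_i=\max\{u_s:i\in A_s\}.
\end{align}
If $\PP(O_{\bm h})=0$, then $\lambda_{\bm h}(\bm u)=0$. Otherwise $\lambda_{\bm h}(\bm u)$ exists by \textbf{H1}, \textbf{H2} and Lemma \ref{orthant}, and it is positive by \textbf{H4}.

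\emph{Step 2: fixed blocks.} Let $I_1,\dots,I_d\subseteq\{1,\dots,N\}$ be deterministic, and let $0<\varepsilon<1/2$. On the event $\{ND\le\varepsilon u_*x\}$, Lemma \ref{path}(b) gives
\begin{align}
\bigcup_{\bm h}\{\bm m_{\bm h}>(1+\varepsilon)x\bm u\}\subseteq\{\bm Z>x\bm u\}\subseteq\bigcup_{\bm h}\{\bm m_{\bm h}>(1-\varepsilon)x\bm u\},
\end{align}
where $\bm h$ ranges over $I_1\times\dots\times I_d$. On the same event the unions are disjoint, by Lemma \ref{path}(a). By \eqref{negl} and Step 1, all limit points of $\PP(\bm Z>x\bm u)/\Fb(x)$ lie between the two numbers $(1\pm\varepsilon)^{-\alpha}\sum_{\bm h}\lambda_{\bm h}(\bm u)$. Letting $\varepsilon\to0$ proves \eqref{formula} for fixed blocks.

\emph{Step 3: random blocks.} For fixed blocks and $y=u_1x$,
\begin{align}
\PP(\bm Z>x\bm u)\le\PP(Z_1>y)\le\sum_{h\in I_1}\EE\min\bigl(\tau^{A_1}_h/y,1\bigr)\le\frac1y\int_0^y\Fb(z)\,dz\sum_{h\in I_1}C^{A_1}_h.
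\end{align}
By \eqref{karamata}, the factor in front of the last sum is $O(\Fb(x))$, and it does not depend on the blocks. Since the blocks are independent of the gaps, we may condition on them and apply dominated convergence. This proves \eqref{formula}.

By Step 1, the limit is positive exactly when, for some $\bm h$, both $O_{\bm h}$ and $\{\bm h\in I_1\times\dots\times I_d\}$ have positive probability. These two events are independent. The union over $\bm h$ of their intersections is the event that the $d$ sets have a common point, which proves the last assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Conditioning on finiteness changes the law of the blocks \eqref{output}, but neither the law of the gaps nor their independence from the blocks. By \textbf{U}, Proposition \ref{master} therefore applies to the output ISIs under consideration and to each of their subfamilies.

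Taking $d=1$ gives (i). Two different ISIs of one neuron are never superimposed, which gives (ii). The existence of the limit \eqref{formula} for every subfamily gives (iii), by Lemma \ref{orthant}. Taking $\bm u=\bm1$ gives (iv).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{counter}}]
In both examples all $t_i$ are zero, and $\eta_1,\eta_2,\dots$ are independent with common tail $\Fb(x)=\min(1,x^{-\alpha})$.

(i) Consider a spike train with gaps $\tau_h=(4/3)^{h/\alpha}\eta_h$. Viewed as a single input neuron, it satisfies \textbf{H1}--\textbf{H4} with $C_h=(4/3)^h$. Assign its spikes uniformly at random, independently of each other and of the gaps, to three neurons, two excitatory and one inhibitory. These three form the pool $A$.

Each $S^i_r$ and each component of $\bm T^A_h$ is a sum of gaps over a block independent of the gaps. The last index $L$ of the block is a constant plus a sum of a fixed number of independent geometric variables of parameter $1/3$. Hence $\EE(4/3)^L<\infty$, and Proposition \ref{master} applies to these blocks. Different ISIs of one neuron are disjoint, while the components of $\bm T^A_h$ share the $h$-th gap. As in the previous proof, the three neurons satisfy \textbf{H1}--\textbf{H4}.

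Take $b_A=1$. Then $M=M^A_1$ is independent of the gaps, and
\begin{align}
\PP(M=2k+1)=\frac1{k+1}\binom{2k}{k}\Bigl(\frac23\Bigr)^{k+1}\Bigl(\frac13\Bigr)^k\asymp k^{-3/2}\Bigl(\frac89\Bigr)^k.
\end{align}
Since $Z_{A,1}\ge\tau_M$ and $\frac43\cdot\frac89>1$, we get $\EE Z_{A,1}^{\alpha/2}\ge\EE(4/3)^{M/2}=\infty$. This excludes regular variation of order $\alpha$.

(ii) Take two excitatory neurons, $A=\{1\}$, $B=\{2\}$, $b_A=2$ and $b_B=3$. The counts $M^A_j$, $M^B_j$ are constants, so they are independent of the gaps and \textbf{U} is a finite sum. Let the gaps of $A\cup B$ be $\eta_1,\eta_2,\dots$. Independently of them, choose $(r,s)$ uniformly from $\{(0,1),(1,2),(2,0)\}$ and put $g=r+s+3$. Then exchange $r$ and $s$ if $\lfloor\log\eta_g\rfloor$ is odd. Neuron 1 emits the first $r$ spikes and neuron 2 the next $s$. Afterwards they alternate, starting with neuron 1. Each of $r$ and $s$ is uniform on $\{0,1,2\}$ and independent of $\eta_g$, although the pair is not independent of $\eta_g$.

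Every variable considered below is a sum of some of the first $k_0$ gaps, for a constant $k_0$. For each $\delta>0$, the probability that two of these gaps exceed $\delta x$ is $O(x^{-2\alpha})$. Thus, for a vector $\bm V$ of such variables and $u^*=\max_iu_i$,
\begin{align}\label{jump}
\PP(\bm V>x\bm u)=\sum_{k\le k_0}\PP(\eta_k>u^*x,\ \text{gap $k$ lies in every }V_i)+o(x^{-\alpha}).
\end{align}
The firing order depends only on $g$ and $\eta_g$. So, for large $x$, the contribution of $k\ne g$ is a constant times $x^{-\alpha}$. It remains to examine gap $g$.

Both neurons fire between the first $r+s$ spikes and gap $g$. Hence $g$ and $h$ alone determine which components of $\bm T^{A\cup B}_h$ contain that gap. It lies in $\bm T^A_h=S^1_h$ exactly when $r=h-2$, and in $\bm T^B_h=S^2_h$ exactly when $s=h-2$. All these events are independent of $\eta_g$, so $x^\alpha$ times \eqref{jump} converges for these vectors and their subvectors. The limits are positive, because each ISI contains a gap other than gap $g$, and each component of $\bm T^{A\cup B}_h$ is at least $\eta_h$. With Lemma \ref{orthant}, this gives \textbf{H1}, \textbf{H2} and \textbf{H4} for these vectors. Two ISIs of one neuron share no gap, so \eqref{jump} also gives \textbf{H3}.

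Finally, gap $g$ lies in $Z_{A,1}$ exactly when $r=0$, and in $Z_{B,1}$ exactly when $s\le1$. Both variables are therefore asymptotically equivalent to $W$. However, the gap lies in both only when $(r,s)=(0,1)$, so for some constant $c$,
\begin{align}
x^\alpha\,\PP(Z_{A,1}>x,Z_{B,1}>x)=c+\tfrac13x^\alpha\,\PP(\eta_1>x,\ \lfloor\log\eta_1\rfloor\text{ even})+o(1).
\end{align}
The right-hand side has different limits along $x=e^{2k}$ and $x=e^{2k+1}$. By Lemma \ref{orthant}, the pair is not regularly-varying. Nor is it fully dependent, although the two ISIs are always superimposed.
\end{proof}

\end{appendices}

\end{document}
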